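# The Worst-Case Length of Linear Packets for Near-Optimal Kalman Fusion under an Inexact Measurement Hypothesis

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we determine how much a sensor must transmit when it knows the global measurement model only approximately. A time-invariant linear Gaussian plant of order $n$ is observed by sensors with at most $q$ outputs each. The controller fuses one packet from each sensor in an unpredictable subset, whose total information matrix is known within a factor $\kappa$. The reference is the central Kalman filter for the complete histories of these sensors.

Let $\cosh\theta=(\kappa+1)/(\kappa-1)$. For detectable and stabilizable plants, we construct recursive packets of $nqm$ numbers whose steady-state error covariance is at most $\coth^2(m\theta)$ times the reference. For a regular system matrix, twice this length gives the same guarantee at every time step. We also prove a matching lower bound. The worst-case length of linear packets for a steady-state loss factor $1+\varepsilon$ is
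$$(1+o(1))\,\frac{nq\ln(1/\varepsilon)}{2\theta}$$
as $\varepsilon\to0$ and $q/n\to0$, uniformly in $\kappa\ge2$. For large $\kappa$, this is about $\frac14nq\sqrt\kappa\ln(1/\varepsilon)$. In contrast, the Hypothesizing Distributed Kalman Filter can diverge under an arbitrarily small mismatch.

## 1 Introduction

When a plant is observed over a general purpose network, a sensor cannot foresee which other sensors will reach the controller. It could make this irrelevant by putting its entire measurement history into each packet, but the packets would then grow without bound. Fischer, Reinhardt, and Hanebeck [1] therefore asked for recursive variables of fixed size that can replace these histories in the sequence-based controller of [2].

Three lines of work address this question. The first studies encoders for erasure links. A local Kalman estimate is an optimal packet for a single sensor [3], and optimal designs for two sensors are known when acknowledgments are available [4]. For several sensors in general, Chiuso and Schenato [5] showed that bounded packets cannot reproduce the full-history filter exactly.

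The second line is exact track-to-track fusion. The Distributed Kalman Filter [6, 7] sends only $n$ numbers, but each sensor must know the measurement models of all participants. Augmented-state methods [8] remove this requirement, at the price of messages that grow with the time between fusions.

The third line is the Hypothesizing Distributed Kalman Filter (HKF) [9], which is used in [1]. Its sensors work with a hypothesis about the global measurement model, and the resulting bias is removed after fusion. The HKF is optimal if the hypothesis is exact. For inexact hypotheses, [1] cites examples in which a mismatch of 40 percent costs at most six percent in mean squared error (MSE). It provides no general guarantee.

In this contribution, we determine what such a guarantee costs. The setting consists of time-invariant linear Gaussian models, one recent packet per participating sensor, and a known band for the total measurement information.

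1. The HKF of [1] has no guarantee. Its MSE can diverge under an arbitrarily small mismatch (Proposition 3.1).
2. A guarantee is obtained if each sensor sends the remainder of its history modulo the $m$-th power of one scalar polynomial. The loss factor is at most $\coth^2(m\theta)$, regardless of the plant and the number of sensors. This holds in steady state under detectability and stabilizability. With a polynomial of twice the degree, it holds at all times for every regular system matrix (Theorem 4.1).
3. In the worst case, no linear packets do better in steady state, including the leading constant when $\varepsilon\to0$ and $q/n\to0$. This remains true if the sensors know the whole network and are uncertain only about which packets arrive (Theorem 4.2 and Corollary 4.1).

Several tools are classical. For $m=1$, our factor is the Kantorovich constant, known from least squares with a misspecified covariance [10]. Chebyshev estimates for Krylov spaces are standard [11], and such spaces underlie reduced-rank Wiener filters [12]. Mo and Garone [13] decompose a known Kalman filter into local filters that share its poles. Bases with repeated poles and their optimality in the sense of Kolmogorov widths appear in system identification [14, 15], and widths of families of Kalman filters are studied in [16]. Those width results prescribe a set of poles. Here, only the measurement information is restricted, and the error is measured relative to the optimal covariance in every direction.

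The problem is formulated in Sec. 2, and the HKF is examined in Sec. 3. Sec. 4 contains the new estimator, the lower bound, and the application to sequence-based control. Sec. 5 concludes.

## 2 Problem Formulation

The plant and its $M$ sensors are given by
$$x_{k+1}=Ax_k+Bu_k+w_k,\qquad y_k^i=C^ix_k+v_k^i,$$
where $x_k\in\mathbb R^n$, $y^i_k\in\mathbb R^{q_i}$, and measurements start at $k=1$. The noises are white, zero-mean, and Gaussian, with covariances $\Xi\succeq0$ and $\Theta^i\succ0$. The initial state is Gaussian with covariance $P_0$. All these variables are mutually independent.

In a *linear packet scheme*, the packet of sensor $i$ at time $k$ is a linear function of $y^i_{1:k}$. This function may depend on $k$ and on all model parameters. Sensors receive no acknowledgments. The *length* of a packet is its number of real entries. As in [1], the controller knows the applied inputs, so it can subtract their contribution from the state and from all packets. We therefore set $u_k=0$ and $\mathrm E\,x_0=0$, except in Sec. 4.4.

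A *pattern* describes the packets used at time $k$. It consists of a set $G$ of sensors and ages $\tau_i\in\{0,\dots,D\}$ with $\tau_i<k$. Sensor $i\in G$ contributes its packet from time $k-\tau_i$. Nothing is assumed about the arrival of earlier packets. With $J^i=(C^i)^\top(\Theta^i)^{-1}C^i$, the measurement information for time $k-j$ is
$$J_j=\sum_{i\in G:\ \tau_i\le j}J^i .$$

The *hypothesis* consists of a nonzero matrix $H\succeq0$ and numbers $0<\alpha\le1\le\beta$ with $\kappa=\beta/\alpha>1$. A pattern is *admissible* if
$$\alpha H\preceq J_j\preceq\beta H\qquad\text{for all }j\ge0. \tag{1}$$
For $D=0$, this quantifies the approximate equality that defines the hypothesis in [1]. Throughout,
$$\theta=\ln\frac{\sqrt\kappa+1}{\sqrt\kappa-1},\qquad\text{so that}\qquad\cosh\theta=\frac{\kappa+1}{\kappa-1}.$$

Let $\hat P_k$ be the error covariance of the conditional mean of $x_k$ given the packets of a pattern. Let $P_k$ be that of the central Kalman filter, which is given $y^i_{1:k-\tau_i}$ for all $i\in G$.

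We call a model *standard* if $(A,H)$ is detectable and $(A,\Xi^{1/2})$ is stabilizable. Individual sensors need not be able to detect the state. For a standard model and a fixed admissible pattern, $P_k$ converges to a limit $P_\infty$ that does not depend on $P_0$ [17]. A scheme is *$\varepsilon$-accurate* if
$$\limsup_{k\to\infty}c^\top\hat P_kc\le(1+\varepsilon)\,c^\top P_\infty c \tag{2}$$
for all admissible patterns and all $c\in\mathbb R^n$.

We seek $d^*(n,q,\kappa,\varepsilon)$, the smallest packet length that permits an $\varepsilon$-accurate linear scheme for every standard model of order $n$ with all $q_i\le q$ and $D=0$.

## 3 Sensitivity of the HKF

We first show that the bias correction of the HKF does not control its error.

**Proposition 3.1.** *For every $\delta\in(0,1)$, there are a plant of order two and a pattern with $D=0$ and $(1-\delta)H\preceq J_0\preceq H$ for which $P_k$ is bounded, while the MSE of the HKF of [1] is at least $(1+o(1))\,\delta^2k/12$.*

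*Proof.* Let $A=I$ and $\Xi=\operatorname{diag}(0,1)$. Two sensors have rows $(1,0)$ and $(0,1)$ and noise variance $1/(1-\delta)$. Two more have rows $(1,1)$ and $(1,-1)$ and noise variance $2/\delta$. Their total information is $H=I$. If the last sensor is never received, the information matrix $J=J_0$ has eigenvalues $1$ and $1-\delta$ and off-diagonal entry $\delta/2$. Hence $P_k\preceq J^{-1}$.

Let $\Pi_k$ be the covariance that the HKF computes under the hypothesis, initialized from the first measurement by $\Pi_1=I$. It is diagonal, with first entry $1/k$. The fused variable and the correction matrix of [1] obey
$$x^f_k=(I-\Pi_k)x^f_{k-1}+\Pi_k\sum_{i\in G}(C^i)^\top(\Theta^i)^{-1}y_k^i,\qquad \Delta_k=(I-\Pi_k)\Delta_{k-1}+\Pi_kJ .$$
Thus $\Delta_k=J$, and the estimate is $\bar x_k=J^{-1}x^f_k$. Apart from independent measurement noise, the first entry of $J(\bar x_k-x_k)$ is
$$\frac{\delta}{2k}\sum_{t=1}^k(x_{t,2}-x_{k,2})=-\frac\delta{2k}\sum_{t=1}^{k-1}t\,w_{t,2}.$$
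Its variance is $(1+o(1))\delta^2k/12$. The claim follows from $\|J\|=1$. $\square$

The mismatch lets a fast component leak into the long average that is intended for a slow one. The estimator of the next section allows the controller to undo this mixing at every past time step.

## 4 Near-Optimal Estimator

### 4.1 Remainder Packets

For a scalar polynomial $\pi$, sensor $i$ transmits the coefficients of
$$s^i_k(z)=\sum_{j=0}^{k-1}y^i_{k-j}z^j\ \bmod\ \pi(z).$$
This packet has length $q_i\deg\pi$ and satisfies the recursion
$$s^i_k=\big(z\,s^i_{k-1}+y^i_k\big)\bmod\pi,\qquad s_0^i=0. \tag{3}$$

To choose $\pi$, write $H=C^\top C$ with $C$ of full row rank. For a standard model, let $K$ be the steady-state Kalman gain for the output matrix $C$ and unit measurement noise. The matrix $\Phi=(I-KC)A$ is then Schur stable. Define
$$\varphi(z)=\det(zI-\Phi),\qquad \chi(z)=\det\begin{pmatrix}I-zA&-\Xi\\ zH&zI-A^\top\end{pmatrix}.$$
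The polynomial $\varphi$ has degree $n$. The polynomial $\chi$ is defined for every model and has degree $2n$ if $A$ is regular.

**Theorem 4.1.** *Let $m\ge1$ be an integer.*

*(a) For a standard model, the packets (3) with $\pi=z^D\varphi^m$ have length $q_i(nm+D)$ and satisfy (2) with $1+\varepsilon=\coth^2(m\theta)$.*

*(b) For every model with regular $A$, the packets (3) with $\pi=z^D\chi^m$ have length $q_i(2nm+D)$ and satisfy*
$$P_k\preceq\hat P_k\preceq\coth^2(m\theta)\,P_k$$
*at every time step and for every admissible pattern.*

### 4.2 Derivation of the Error Bound

Fix an admissible pattern and a vector $c$. We construct a good estimate of $c^\top x_k$ from the packets. This suffices, because the conditional mean is optimal for all $c$ simultaneously.

By (1), each $i\in G$ has $C^i=T^iC$ for some matrix $T^i$. Define
$$R_j=\Big(\sum_{i\in G:\,\tau_i\le j}(T^i)^\top(\Theta^i)^{-1}T^i\Big)^{-1},\qquad \bar y_{k-j}=R_j\sum_{i\in G:\,\tau_i\le j}(T^i)^\top(\Theta^i)^{-1}y^i_{k-j}.$$
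The variables $\bar y$ are sufficient statistics for the central filter, and $\bar y_{k-j}$ equals $Cx_{k-j}$ plus independent noise of covariance $R_j$. Moreover, $\beta^{-1}I\preceq R_j\preceq\alpha^{-1}I$, and $R_j$ is constant for $j\ge D$. We write $R$ for termwise multiplication by $R_j$.

For weights $a=(a_j)$, put
$$p_0=c-C^\top a_0,\qquad p_{j+1}=A^\top p_j-C^\top a_{j+1}.$$
Substituting the dynamics gives
$$c^\top x_k-\sum_{j<k}a_j^\top Cx_{k-j}=\sum_{j<k}p_j^\top w_{k-j-1}+p_{k-1}^\top Ax_0. \tag{4}$$
The estimate $\sum_{j<k}a_j^\top\bar y_{k-j}$ therefore has MSE
$$F_R(a)=\sum_{j<k}\big(p_j^\top\Xi p_j+a_j^\top R_ja_j\big)+p_{k-1}^\top AP_0A^\top p_{k-1}, \tag{5}$$
whose minimum is $c^\top P_kc$.

For part (a), we use (5) with $k=\infty$ and without the last term, over all weights for which $a$ and $p$ are square summable. For such weights, the MSE of the truncated estimate converges to $F_R(a)$. The steady-state central filter has exponentially decaying $a$ and $p$, so the minimum is $c^\top P_\infty c$.

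We next identify weights that the controller can apply. Let $S$ be the advance operator, $(Sa)_j=a_{j+1}$. Let $\mathcal V_l$ be the set of vector sequences annihilated by $S^D\varphi(S)^l$ in case (a) and by $S^D\chi(S)^l$ in case (b). For a finite sequence, the recurrence is required only where all its terms are defined. These spaces are preserved by $S$, by constant matrices, and by $R$.

**Lemma 4.1.** *If $a\in\mathcal V_m$, then $\sum_{j<k}a_j^\top\bar y_{k-j}$ is a linear function of the packets.*

*Proof.* Sensor $i$ contributes $\sum_jg_j^\top y^i_{k-\tau_i-j}$, where $g=S^{\tau_i}(\Theta^i)^{-1}T^iRa\in\mathcal V_m$. The linear functional $yz^j\mapsto g_j^\top y$ on vector polynomials of degree less than $k-\tau_i$ vanishes on multiples of $\pi$. It thus takes the same value on the history polynomial and on its remainder. $\square$

Let $F_I$ denote the cost with all $R_j=I$, and let $a^0$ be its minimizer. These are the weights of the hypothesized filter.

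**Lemma 4.2.** *In both cases, the feasible weights can be written as $a=a^0+\mathcal Tb$, with $b$ square summable and $\mathcal T$ bounded and linear, such that*
$$F_I(a^0+\mathcal Tb)=F_I(a^0)+\|b\|^2.$$
*Furthermore, $a^0\in\mathcal V_1$ and $\mathcal T\mathcal T^*\mathcal V_l\subseteq\mathcal V_{l+1}$.*

*Proof.* (a) Let $P^-$ and $P^+$ be the predicted and filtered steady-state covariances under the hypothesis. Put $\Omega=I+CP^-C^\top$, so that $K=P^-C^\top\Omega^{-1}$. Define
$$\lambda_0=c,\qquad\lambda_{j+1}=A^\top p_j,\qquad b_j=\Omega^{1/2}(a_j-K^\top\lambda_j).$$
Since $p_j=\lambda_j-C^\top a_j$, we obtain
$$\lambda_{j+1}=\Phi^\top\lambda_j-A^\top C^\top\Omega^{-1/2}b_j,\qquad a_j=K^\top\lambda_j+\Omega^{-1/2}b_j. \tag{6}$$
As $\Phi$ is stable, feasible weights correspond exactly to square summable $b$. Completing the square and using $P^-=AP^+A^\top+\Xi$ gives
$$p_j^\top\Xi p_j+\|a_j\|^2=\lambda_j^\top P^+\lambda_j-\lambda_{j+1}^\top P^+\lambda_{j+1}+\|b_j\|^2 .$$
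Summation yields $F_I(a)=c^\top P^+c+\|b\|^2$. Hence $a^0_j=K^\top(\Phi^\top)^jc$, which lies in $\mathcal V_1$, and $\mathcal T$ is the causal convolution defined by (6) with $\lambda_0=0$.

The adjoint $\mathcal T^*$ commutes with $S$ and therefore preserves $\mathcal V_l$. Multiplying the state equation by the adjugate of $SI-\Phi^\top$ shows that $\varphi(S)\lambda$ is a matrix polynomial in $S$ applied to $b$. Thus $\mathcal T\mathcal V_l\subseteq\mathcal V_{l+1}$.

(b) Let $\Sigma$ be the covariance matrix of $(Cx_{k-j})_{j<k}$, and let $g$ be the covariance of this vector with $c^\top x_k$. Then $a^0=(\Sigma+I)^{-1}g$, and we take $\mathcal T=(\Sigma+I)^{-1/2}$.

Consider $a=(\Sigma+I)^{-1}(g+f)$ for a sequence $f$. Let $\xi_j$ be the covariance of $x_{k-j}$ with the variable (4). Then $C\xi_j=g_j-(\Sigma a)_j$, that is, $a_j=C\xi_j+f_j$. For $0\le j\le k-2$, it follows that
$$\xi_j=A\xi_{j+1}+\Xi p_j,\qquad p_{j+1}=A^\top p_j-H\xi_{j+1}-C^\top f_{j+1}.$$
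Because $A$ is regular, this is a first-order recursion for $(\xi,p)$ whose characteristic polynomial is proportional to $\chi$. By the Cayley–Hamilton theorem, the $j$-th term of $\chi(S)(\xi,p)$ is a fixed linear function of $f_{j+1},\dots,f_{j+2n}$. Taking $f=0$ gives $a^0\in\mathcal V_1$. Taking $c=0$ and $f\in\mathcal V_l$ gives $\mathcal T\mathcal T^*f\in\mathcal V_{l+1}$. $\square$

The next lemma bounds the relative error without reference to the plant.

**Lemma 4.3.** *Let $\mathcal K=\mathcal T\mathcal T^*(R-I)$. The span of $a^0,\mathcal Ka^0,\dots,\mathcal K^{m-1}a^0$ contains feasible weights $a$ with*
$$F_R(a)\le\coth^2(m\theta)\min F_R .$$

*Proof.* We have $F_I(a)\ge\|a\|^2$ and $F_R(a)=F_I(a)+\langle a,(R-I)a\rangle$. If $F_I(a^0)=0$, then $F_R(a^0)=0$ and we are done. Otherwise, scale $c$ so that $F_I(a^0)=1$.

For pairs $v=(s,b)$ with $s\in\mathbb R$, put $\|v\|^2=s^2+\|b\|^2$ and $a(v)=sa^0+\mathcal Tb$. The inequality $\|a(v)\|\le\|v\|$ holds for $s=1$, and hence for all $s$ by homogeneity and continuity. Define the self-adjoint operator $\mathcal Q$ by
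$$\langle v,\mathcal Qv\rangle=\|v\|^2+\langle a(v),(R-I)a(v)\rangle .$$
Since $\alpha\le1\le\beta$, its spectrum lies in $[1/\beta,1/\alpha]$.

Let $e=(1,0)$. On the hyperplane $\langle e,v\rangle=1$, the quadratic form equals $F_R(a(v))$. By the Cauchy–Schwarz inequality,
$$\min F_R=1/\mu,\qquad\mu=\langle e,\mathcal Q^{-1}e\rangle.$$

The rescaled Chebyshev polynomial of degree $m$ provides a polynomial $h$ of degree $m-1$ with $|1-t\,h(t)|\le1/\cosh(m\theta)$ on $[1/\beta,1/\alpha]$. For $v=h(\mathcal Q)e$,
$$2\langle e,v\rangle-\langle v,\mathcal Qv\rangle=\big\langle e,\mathcal Q^{-1}\big[I-(I-\mathcal Qh(\mathcal Q))^2\big]e\big\rangle\ge\mu\tanh^2(m\theta).$$
In particular, $\langle e,v\rangle>0$. The left side is at most $\langle e,v\rangle^2/\langle v,\mathcal Qv\rangle$. Therefore $a=a(v)/\langle e,v\rangle$ is feasible and satisfies the claimed bound.

Finally, for any pair $v'$, the second component of $\mathcal Qv'-v'$ is $\mathcal T^*(R-I)a(v')$. Thus $a(\mathcal Qv')$ equals $(I+\mathcal K)a(v')$ plus a multiple of $a^0$. By induction, $a$ lies in the stated span. $\square$

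*Proof of Theorem 4.1.* By Lemma 4.2, $\mathcal K^la^0\in\mathcal V_{l+1}$. The weights of Lemma 4.3 therefore lie in $\mathcal V_m$, and the controller can apply them by Lemma 4.1. This proves the upper bound in (b). Truncating the weights and letting $k\to\infty$ proves (a). The inequality $P_k\preceq\hat P_k$ holds because the packets are functions of the histories. $\square$

### 4.3 Required Packet Length

The packets of Theorem 4.1 are longer than those of the HKF by the factor $qm$. The following converse shows that this cannot be avoided in general.

**Theorem 4.2.** *Let $n\ge q+8$, $\kappa>1$, $\delta\in(0,1]$, and let $m\ge0$ be an integer. There is a model of order $n$, with regular and Schur stable $A$, one sensor with $q$ outputs, and finitely many scalar sensors, that has the following property. If the first sensor sends linear packets of length at most $(n-q-7)qm$, then the scheme is not $\varepsilon_0$-accurate for*
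$$\varepsilon_0=\frac{\delta}{100}\,e^{-2(1+\delta)(m+2)\theta}.$$
*This holds for $D=0$, even if all other sensors send their complete histories.*

*Proof.* Appendix A. $\square$

**Corollary 4.1.** *For $n\ge q+8$, $\kappa>1$, $\varepsilon>0$, and $\delta\in(0,1]$,*
$$(n-q-7)\,q\left(\frac{\ln\big(\delta/(100\varepsilon)\big)}{2(1+\delta)\theta}-3\right)\le d^*(n,q,\kappa,\varepsilon)\le nq\left\lceil\frac{\operatorname{arsinh}\varepsilon^{-1/2}}{\theta}\right\rceil .$$
*Consequently, as $\varepsilon\to0$ and $q/n\to0$, uniformly in $\kappa\ge2$,*
$$d^*(n,q,\kappa,\varepsilon)=(1+o(1))\,\frac{nq\,\ln(1/\varepsilon)}{2\ln\dfrac{\sqrt\kappa+1}{\sqrt\kappa-1}} .$$

*Proof.* The upper bound follows from Theorem 4.1(a), since $\coth^2t-1=1/\sinh^2t$. For the lower bound, apply Theorem 4.2 with the largest $m\ge0$ for which $\varepsilon_0\ge\varepsilon$. If there is no such $m$, the bound is trivial. For the last claim, take $\delta=1/\ln(1/\varepsilon)$ and note that $\theta$ is bounded for $\kappa\ge2$. $\square$

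**Remark 4.1.** Without a restriction such as linearity, counting real entries is meaningless, because digits can be interleaved. The lower bound has a counterpart for arbitrary measurable encoders with $\ell$ bits per packet. In the regime of Corollary 4.1, accuracy (2) in the input-free estimation problem requires, in the worst case,
$$\ell\ge(1-o(1))\,\frac{nq\,\ln(1/\varepsilon)\log_2(1/\varepsilon)}{16\,\theta}.$$
This is proved in Appendix B. We do not claim a matching upper bound in bits.

### 4.4 Application

A sensor needs to know only the polynomial $\pi$. For $D=0$, the constructed estimate depends on the packets only through $\sum_{i\in G}(C^i)^\top(\Theta^i)^{-1}s_k^i$. As with the HKF, packets can therefore be added inside the network.

The 40 percent mismatch discussed in [1] can be expressed by $\alpha=0.6$ and $\beta=1.4$, which gives $\cosh\theta=2.5$. The guaranteed loss for $m=1,2,3$ is then at most $19.1$, $0.77$, and $0.034$ percent, respectively.

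Packets older than $D$ steps are discarded by both filters. Suppose the sensors excluded in this way have total information at most $\eta\alpha H$. Including their histories replaces $R_j$ by matrices $R_j'$ with $R_j\preceq(1+\eta)R'_j$, so that $F_R\le(1+\eta)F_{R'}$. In this case, Theorem 4.1(b) holds with the factor $(1+\eta)\coth^2(m\theta)$ against the filter that uses all received histories.

We finally return to the sequence-based controller $U_k=L_k\hat\xi_k$ of [1, 2], with a TCP-like actuator channel and a finite-horizon quadratic cost. Here $\xi_k$ is the plant state augmented by previously sent inputs, and $L_k$ is the optimal state feedback. Assume that the sensor channels, the actuator channel, and the Gaussian variables are mutually independent.

At each step, a fixed rule based on the packet arrivals selects an admissible pattern if one exists. Otherwise, the last estimate is predicted. Let $\hat{\mathcal C}$ be the cost with the packets of Theorem 4.1(b). Let $\mathcal C$ be the cost when the same patterns deliver complete histories, and let $\mathcal C_0$ be the optimal cost when the state is known.

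**Corollary 4.2.** *Under these assumptions and for regular $A$,*
$$\hat{\mathcal C}-\mathcal C_0\le\coth^2(m\theta)\,(\mathcal C-\mathcal C_0).$$

*Proof.* In the Bellman equation for known state, the expression to be minimized is a convex quadratic in $U_k$ with minimizer $L_k\xi_k$ [2]. Summing over time shows that either controller has cost
$$\mathcal C_0+\sum_k\mathrm E\,(U_k-L_k\xi_k)^\top\Gamma_k(U_k-L_k\xi_k),$$
where $\Gamma_k\succeq0$ and $L_k$ are determined by the acknowledgments. Only the plant state in $\xi_k$ is unknown, and its estimation error does not depend on the inputs. Conditioned on the channel outcomes, the two error covariances satisfy Theorem 4.1(b) at fusion times. Prediction preserves this inequality. Taking traces and expectations completes the proof. $\square$

## 5 Conclusion

We have determined the worst-case length of linear packets that replace complete measurement histories in steady state when the global measurement model is known within a factor $\kappa$. For small $\varepsilon$ and $q/n$, it is asymptotically $nq\ln(1/\varepsilon)/(2\theta)$. It is attained by repeating the poles of a single hypothesized Kalman filter.

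The upper bound assumes time-invariant models and packets of bounded age. The lower bound concerns a controller that holds only one packet of the sensor in question. It remains open whether the factor two in the finite-time result is necessary, and how a guarantee that is uniform over plants can account for arbitrarily old packets.

## Appendix A: Proof of Theorem 4.2

We construct patterns whose optimal filters use the data of sensor 1 in too many different ways for a short packet.

Let $N=\lfloor(n-q-6)/2\rfloor\ge1$, so that the packet length is at most $2Nqm$. Put
$$\theta_1=(1+\delta/2)\theta,\quad\theta_2=(1+\delta)\theta,\quad\gamma=\frac1{\cosh\theta_1},\quad\varrho=e^{-\theta_2},\quad\zeta=\gamma(\varrho+\varrho^{-1})-2>0 .$$
Let $\eta=\zeta/2$ if $q=1$, and $\eta=\zeta/(2-\gamma^2/2)$ otherwise. An integer $L>m$ and a number $r\in(0,1)$ are chosen at the end.

**The plant.** Let $\sigma$ be the unit delay. We identify a causal filter with its impulse response in $\ell^2$. Define
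$$\psi=\frac{\sigma^2+r}{1+r\sigma^2},\qquad h=\frac{\sqrt{1-r^2}}{1+r\sigma^2}.$$
The filter $\psi$ is all-pass. The filters $\psi^jh$ and $\sigma\psi^jh$, $j\ge0$, are the Laguerre bases on the even and odd lags. Together they form an orthonormal basis of $\ell^2$. Let $\mathcal B$ consist of the $2N$ basis elements with $j<N$.

Let $\nu_t=(e_t,e'_t,f_t,f'_t,b_t)$, with $b_t\in\mathbb R^q$, be white Gaussian noise of covariance $\Lambda I$. Put
$$E=(e+\sigma e')/\sqrt2,\qquad F=(f+\sigma f')/\sqrt2 .$$
With unit vectors $\iota_l\in\mathbb R^q$ and independent standard white noise $v$, sensor 1 measures
$$y=\iota_1\,(F+\psi^NE)+\sqrt\eta\,(b+v).$$
Its measurement noise is $\sqrt\eta\,v$.

The state consists of $\nu_t$, $e'_{t-1}$, $f'_{t-1}$, and the $2N$ previous values of $(1+r\sigma^2)^{-N}E$. This is a stable system of order $2N+q+6$. If necessary, we add one independent stable state to reach order $n$. We start in the stationary distribution and extend all processes to $t\in\mathbb Z$. The noise-free output of sensor 1 and the *targets* $X_g=(gE)_k$, $g\in\mathcal B$, are linear functions of the state.

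**The patterns.** A *scenario* consists of an angle $\omega\in\{2\pi j/L:0\le j<L\}$ and, if $q\ge2$, an index $l\in\{2,\dots,q\}$ and a sign. It defines a covariance matrix $\bar R$ for $\nu_t$ with unit diagonal. The only nonzero off-diagonal entries are given by
$$\operatorname{Cov}(e,f)=\operatorname{Cov}(e',f')=\gamma\cos\omega,\qquad \operatorname{Cov}(e',f)=-\operatorname{Cov}(e,f')=\gamma\sin\omega,$$
and by the covariance $\pm\gamma$ between components $1$ and $l$ of $b$. The eigenvalues of $\bar R$ lie in $[1-\gamma,1+\gamma]$, and $(1+\gamma)/(1-\gamma)<\kappa$.

For large $\Lambda$, all matrices $\bar R^{-1}-\Lambda^{-1}I$ therefore have their spectrum in $[\mu,\kappa\mu]$, where $\mu=(1+\gamma)^{-1}-\Lambda^{-1}>0$. For each scenario, we add a group of $q+4$ scalar sensors that measure $\nu_t$ with this total information. The pattern of the scenario consists of sensor 1 and this group, all with age zero. Let $\alpha H$ be $J^1$ plus $\mu$ times the projection onto the $\nu$-coordinates. Then all these patterns are admissible.

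**The central filter.** Fix a scenario and a target, and first suppose that the infinite past is available. After conditioning on the data of the group, the residual of $\nu$ is white with covariance $\bar R$ and is independent of those data. We may thus compute with these residuals.

Put $o=\iota_1\mp(\gamma/2)\iota_l$, or $o=1$ if $q=1$. Then $o^\top y$ equals $F+\psi^NE$ plus independent white noise of variance $\zeta$. This signal and the target are jointly independent of components $2,\dots,q$ of $y$. The spectral density of $o^\top y$ is bounded above and away from zero. Hence the optimal estimate applies a filter $W\in\ell^2$ to $o^\top y$.

With $U=g-\psi^NW$, the error is $UE-WF$ minus the filtered white noise. We have $\|U\|^2=1+\|W\|^2$, since $g\perp\psi^N\ell^2$. Furthermore,
$$\operatorname{Cov}(UE,WF)=\gamma\langle\mathcal MU,W\rangle,\qquad\mathcal M=\cos\omega+\tfrac12\sin\omega\,(\sigma-\sigma^*).$$
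As $(\sigma-\sigma^*)/2$ is a skew-adjoint contraction, $\|\mathcal M\|\le1$. The MSE is
$$1-2\gamma\langle\mathcal Mg,W\rangle+\langle W,\mathcal NW\rangle,\qquad\mathcal N=2+\zeta+\gamma\big(\mathcal M\psi^N+(\mathcal M\psi^N)^*\big)\succeq\zeta I .$$
The minimizer is $W=\gamma\mathcal N^{-1}\mathcal Mg$, and the minimum is $V=1-\gamma\langle\mathcal Mg,W\rangle$.

**The limit $r\to1$.** We identify $\ell^2$ with the complex sequence space, regarded as a real Hilbert space. We map $\psi^jh$ to the $j$-th unit sequence and $\sigma\psi^jh$ to $\mathrm i$ times that sequence. Multiplication by $\psi$ becomes the shift $Z$. Neither $Z$ nor $g$ depends on $r$ in these coordinates.

Since $\langle\sigma^2h,h\rangle=-r$, we have $\|(1+\sigma^2)\psi^jh\|^2=2(1-r)$. Hence $\sigma$ converges to multiplication by $\mathrm i$ on each basis element, and therefore strongly. When isometries converge strongly to a unitary operator, so do their adjoints. Thus $\mathcal M\to e^{\mathrm i\omega}$ and $\mathcal M^*\to e^{-\mathrm i\omega}$ strongly. Because $\mathcal N\succeq\zeta I$, the inverse $\mathcal N^{-1}$ also converges strongly.

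It follows that $W$ converges in norm to the solution of
$$\big[2+\zeta-\gamma(Y+Y^*)\big]W=\gamma e^{\mathrm i\omega}g,\qquad Y=-e^{\mathrm i\omega}Z^N .$$
Using $Y^*Y=I$, $Y^*g=0$, and $2+\zeta=\gamma(\varrho+\varrho^{-1})$, substitution verifies that the limits are
$$W=e^{\mathrm i\omega}\sum_{j\ge0}\varrho^{j+1}Y^jg,\qquad V=1-\gamma\varrho. \tag{7}$$

**The dimension count.** Let $\hat X$ be the central estimate of $X_g$ from the data at times $1,\dots,k$, and set
$$\mathbf w_k=\big(\operatorname{Cov}(\hat X,v_{k-j})\big)_{j\ge0}.$$
By stationarity and martingale convergence, the mean-square distance between $\hat X$ and the infinite-past estimate tends to zero. Hence the MSE of $\hat X$ tends to $V$. By Bessel's inequality, $\mathbf w_k\to\mathbf w=\sqrt\eta\,W\otimes o$ in norm.

For the conditional mean given the packets, the corresponding covariance sequence lies in a subspace $\mathcal U_k$ of dimension at most $2Nqm$. This subspace is spanned by the rows of the encoder of sensor 1, so it is the same for all scenarios and targets. By orthogonality and Bessel's inequality, the excess MSE is at least $\operatorname{dist}(\mathbf w_k,\mathcal U_k)^2$.

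Let $\operatorname{avg}$ denote the uniform average over the finitely many scenarios and targets. It suffices to choose $L$ and $r$ such that
$$\inf_{\dim\mathcal U\le2Nqm}\operatorname{avg}\,\operatorname{dist}(\mathbf w,\mathcal U)^2>\varepsilon_0\operatorname{avg}V. \tag{8}$$
The left side is continuous in the finitely many vectors $\mathbf w$, because distances to subspaces are 1-Lipschitz. This justifies the passage from $\mathbf w_k$ to $\mathbf w$. It also allows us to verify (8) for the limits (7) and then take $r$ close to one.

Project onto the mutually orthogonal blocks $(Z^{Nj}\operatorname{span}\mathcal B)\otimes\mathbb R^q$, $0\le j<L$. This increases neither distances nor dimensions. Averaging over $g$ gives $W$ the second moment $\varrho^{2j+2}I/(2N)$ on block $j$. Averaging over $\omega$ removes the cross moments between different blocks, since they carry the factor $e^{\mathrm i(j-j')\omega}$. The vector $o$ is chosen independently and has second moment at least $\gamma^2I/(4q)$.

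The second moment of the projected $\mathbf w$ therefore dominates an operator with eigenvalues $\eta\gamma^2\varrho^{2j+2}/(8Nq)$, each of multiplicity $2Nq$. A subspace of dimension $2Nqm$ removes at most the largest $2Nqm$ of these eigenvalues from the trace. The left side of (8) is thus at least
$$\frac{\eta\gamma^2}{4}\sum_{j=m}^{L-1}\varrho^{2j+2}.$$
Divide by $V=1-\gamma\varrho$, use $\eta\ge\zeta/2$, and let $L\to\infty$. The result is at least
$$Q=\frac{\zeta\gamma^2\varrho^{2m+2}}{8(1-\varrho^2)(1-\gamma\varrho)} .$$

Convexity of $\cosh$ gives $\zeta\ge2(\theta_2-\theta_1)\tanh\theta_1$. We also have $\gamma\ge\varrho$, $1-\varrho^2\le2\theta_2$, and
$$1-\gamma\varrho\le1-\varrho^2\le2\tanh\theta_2\le2\,\frac{\theta_2}{\theta_1}\tanh\theta_1 .$$
Consequently,
$$Q\ge\frac{(\theta_2-\theta_1)\theta_1}{16\,\theta_2^2}\,\varrho^{2m+4}\ge\frac{3\delta}{256}\,\varrho^{2m+4}>\varepsilon_0 .$$
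Hence (8) holds for sufficiently large $L$ and for $r$ sufficiently close to one.

Finally, replace $A$ by $A+tI$ with small $t>0$, and keep the sensors and the target vectors fixed. The new matrix is regular and stable. Steady-state Kalman covariances and impulse responses depend continuously on a stable $A$, so the strict inequality (8) persists. $\square$

## Appendix B: Proof of Remark 4.1

Use the model of Appendix A with $\delta=1/\ln(1/\varepsilon)$ and the largest $m$ for which $\varepsilon_0\ge\sqrt\varepsilon$. Then $m=(1-o(1))\ln(1/\varepsilon)/(4\theta)$.

Let $\Psi_k\preceq I$ be the error covariance of the conditional mean of $v_{1:k}$ given the $\ell$-bit packet, the state trajectory, and the data of all other sensors. The last two are independent of $v_{1:k}$. The Gaussian maximum-entropy bound therefore gives $\det\Psi_k\ge4^{-\ell}$. Thus the eigenvectors of $\Psi_k$ with eigenvalues below $\sqrt\varepsilon$ span a space $\mathcal U_k$ of dimension at most $4\ell/\log_2(1/\varepsilon)$.

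The central estimate is $\langle\mathbf w_k,v\rangle$ plus a function of the state trajectory and the other sensors' data. Every decoder therefore has excess MSE at least
$$\mathbf w_k^\top\Psi_k\mathbf w_k\ge\sqrt\varepsilon\,\operatorname{dist}(\mathbf w_k,\mathcal U_k)^2 .$$
By (8), $\varepsilon$-accuracy forces $4\ell/\log_2(1/\varepsilon)>2Nqm$, which proves the claim. $\square$
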